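\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{frontmatter}

\title{Optimal estimation for generalized linear point processes with
coarsely observed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a point process whose intensity is a fixed function of a linear
filter of a covariate process. The events are recorded on $[0,t]$, but the
covariate has an unknown spectrum and is seen only on a grid of mesh $\Delta$.
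We show that no approximation of the intensity by grid values gives a Fisher
consistent likelihood. Nevertheless, the filter function is identifiable at
every mesh, including its frequencies above the Nyquist limit. For Gaussian
covariates and filter functions of Sobolev order $m$ we determine the minimax
risk, up to constants, jointly in $t$ and $\Delta$. It has three regimes and
passes from $t^{-2m/(2m+1)}$ for fine grids to $t^{-m/(2m+1)}$ for any fixed
grid. Thus coarse observation replaces the sample size by its square root. The
risk is attained by minimizing a convex quadratic function in the Sobolev
space. Finally, we treat identifiability of multivariate and additive models.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The purpose of this paper is to find out how well a linear filter in a point
process model can be estimated when the input to the filter is sampled on a
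grid. The grid may be coarse compared with the features of the filter function,
and even compared with its whole support.

Intensities of the form $\phi(\int g(s-u)\,\dd Z_u)$ are a standard description
of the response of a neuron to a stimulus, \cite{Paninski}, \cite{Pillow}.
Hansen, \cite{Hansen}, developed penalized maximum likelihood estimation of $g$
in a Sobolev space for an arbitrary c\`adl\`ag process $Z$. That likelihood
requires the entire path of $Z$. In the discussion in \cite{Hansen} it is noted
that a general process will only be available at discrete times, and the
reliability of the approximated likelihood under coarse observation is left as
an open problem. The discretizations in \cite{Hansen2} and \cite{Bonnet} are
numerical devices for fully observed counting processes, and the rate theory
for covariate driven intensities in, for instance, \cite{Dolmeta} also takes
the covariate as observed.

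For linear regression the difficulty is known as temporal aggregation. Sims,
\cite{Sims}, and Geweke, \cite{Geweke}, described how sampling distorts a
distributed lag through the unobserved spectrum of the input, and Robinson,
\cite{Robinson}, estimated parametric lags under a condition that restricts
aliasing. Mixed frequency regression, \cite{Ghysels}, \cite{Doz}, mostly
concerns the opposite situation of a finely observed input and a coarsely
observed response. The closest earlier results we know of are for vector
autoregressions of finite order, where covariances between fast and slow
components identify generic parameter values, \cite{Chen}, \cite{Anderson}. We
borrow the observation that such covariances are available at all lags, which
is related to alias-free random sampling, \cite{Shapiro}. We also borrow the
idea of reverse regression: a transfer function is the quotient of the output
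spectrum and the cross-spectrum, \cite{Bendat}.

We give three answers to the problem from \cite{Hansen}, for a covariate that
is not affected by the events. First, approximated likelihoods are not
reliable, whichever interpolation or quadrature is used. Second, the
information is not lost. For any strictly monotone $\phi$ and any covariate
with stationary increments and a spectral density, $g$ is identifiable at every
mesh, because pairs of events reveal what the covariate does between the grid
points. Third, and this is the main result, we find the minimax risk for
Gaussian covariates as a function of both the length of the record and the
mesh. This tells exactly how fine the grid must be for nothing to be lost, and
it shows that the loss stops growing once the effective sample size has dropped
from $t$ to $\sqrt t$. No smoothness of the spectrum is assumed, and the
transfer function is allowed to vanish. The lower bound rests on an inequality
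for the total variation distance between Cox processes and on a family of
covariates that all look like Brownian motion on the grid.

\section{Setup}

Fix $A,L,\Delta_0>0$ and an integer $m\ge1$. Let $W^{m,2}$ be the Sobolev space
on $[0,A]$ with norm $\|f\|_{m,2}^2=\sum_{j\le m}\|f^{(j)}\|_2^2$, and let
$\mathcal G$ be its closed ball of radius $L$. Let $\mathcal G_0$ consist of
those $f\in\mathcal G$ for which $f,\dots,f^{(m-1)}$ vanish at $0$ and $A$.
Functions are extended by $0$ outside $[0,A]$. The derivative of the extension
is the signed measure
$$\dd f=f(0)\delta_0+f'(u)\,\dd u-f(A)\delta_A,$$
whose total variation is bounded on $\mathcal G$. We write
$\F f(\omega)=\int f(u)e^{-i\omega u}\dd u$ and $G=\F g$, and
$\langle\cdot,\cdot\rangle$ is the inner product in $L_2(\mathbb R)$.

The covariate $(Z_s)_{s\in\mathbb R}$ is a centered c\`adl\`ag process with
$Z_0=0$. Its increments are second order stationary with an even spectral
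density $S$, that is,
\begin{equation}\label{eq:spec}
\E\int f_1\,\dd Z\int f_2\,\dd Z
=\frac1{2\pi}\int \F f_1\,\overline{\F f_2}\,S\,\dd\omega<\infty
\end{equation}
for step functions $f_1,f_2$. Brownian motion has $S=1$. As in \cite{Hansen}
the linear predictor for $g\in W^{m,2}$ is defined pathwise through integration
by parts,
$$Y_s=\int g(s-u)\,\dd Z_u:=\int Z_{(s-u)-}\,\dd g(u).$$
It is left continuous and locally bounded, and (\ref{eq:spec}) extends to these
integrals by Fubini's theorem. The known function $\phi\ge0$ is continuous on a
closed interval containing the values of $Y$. Conditionally on $Z$, the
counting process $N$ is a Poisson process on $[0,\infty)$ with intensity
$$\lambda_s=\phi(Y_s)$$
and jump times $\tau_1<\tau_2<\cdots$. For a mesh $\Delta\in(0,\Delta_0]$ put
$\xi_l=Z_{l\Delta}-Z_{(l-1)\Delta}$ and $s_l=(l-\frac12)\Delta$. We observe
$$(N_s)_{0\le s\le t}\quad\text{and}\quad(\xi_l)_{1\le l\le t/\Delta}.$$
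Both $g$ and $S$ are unknown.

\begin{dfn}
Fix $K>1$ and let $\mathcal S$ be the set of even measurable $S$ with
$K^{-1}\le S\le K$. In the \emph{Gaussian model}, $Z$ is Gaussian,
$S\in\mathcal S$ and $g\in\mathcal G$. Moreover, $\phi\in C^3(\mathbb R)$, the
functions $\phi,\phi',\phi''$ are strictly positive, and
$1/\phi,\phi,\phi',\phi'',|\phi'''|$ are bounded by $Ce^{C|x|}$ for some $C$.
\end{dfn}

Examples are $\phi(x)=e^x$ and $\phi(x)=\log(1+e^x)$. In the Gaussian model,
constants, including those implied by $\lesssim$ and $\asymp$, depend only on
$A,L,\Delta_0,m,K$ and $\phi$. We always assume that $t$ exceeds such a
constant.

We need three second order quantities,
$$c(r)=\E Y_sY_{s+r},\qquad b(r)=\frac1\Delta\E\,\xi_lY_{s_l+r},\qquad
\sigma=\frac1\Delta\sum_{j\in\mathbb Z}\E(\xi_0\xi_j)\,\delta_{j\Delta}.$$
With $q(\omega)=\sin(\omega\Delta/2)/(\omega\Delta/2)$ it follows from
(\ref{eq:spec}) that
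\begin{equation}\label{eq:ft}
\F c=|G|^2S,\qquad \F b=qGS,\qquad
\F\sigma=S_\Delta:=\sum_{j\in\mathbb Z}(q^2S)(\cdot+2\pi j/\Delta).
\end{equation}
We call a sum of the last kind a \emph{periodization}. The periodization of
$q^2$ is $1$. Hence, for $S\in\mathcal S$,
\begin{equation}\label{eq:alias}
K^{-1}\le S_\Delta\le K,\qquad
|S_\Delta-qS|\lesssim w(\omega):=\min(1,\Delta^2\omega^2).
\end{equation}
Since $\omega^2q^2$ is periodic, we have $S_\Delta=1$ whenever
$(S-1)/\omega^2$ has periodization $0$. For Gaussian $Z$ the $\xi_l$ are then
i.i.d.\ $N(0,\Delta)$.

\section{Results}

We begin with two qualitative results and turn to rates afterwards. The proofs
are collected in Section \ref{sec:proofs}.

If the stochastic integral in the negative log-likelihood is approximated from
the grid values, the outcome is a contrast of the form
\begin{equation}\label{eq:contrast}
\tilde\ell_t(f)=\int_0^tU_s(f)\,\dd s-\int_0^tV_s(f)\,\dd N_s,
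\end{equation}
where $U_s(f)$ and $V_s(f)$ are functions of $\xi=(\xi_l)$. This covers Riemann
sums, every interpolation of $Z$, replacement of the intensity by a conditional
expectation given $\xi$, and least squares contrasts.

\begin{prop}\label{prop:nogo}
In the Gaussian model there are, for every $\Delta$, two parameters
$(g_\pm,S_\pm)\in\mathcal G_0\times\mathcal S$ with $g_+\ne g_-$ such that, for
each $s$, the pair $(Y_s,\xi)$ has the same distribution under both.
Consequently, every integrable contrast (\ref{eq:contrast}) has the same
expectation under both parameters, for all $f$ and $t$.
\end{prop}

Thus no such contrast is Fisher consistent: its expectation cannot have the
true filter function as its unique minimizer throughout the model. The defect
lies with the contrast and not with the data.

\begin{thm}\label{thm:ident}
Let $\phi$ be strictly monotone and $\Delta$ arbitrary. Among all
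$g\in W^{m,2}$ and all covariates, Gaussian or not, whose spectral density is
not almost everywhere $0$, the distribution of $(N,(\xi_l)_{l\ge1})$ determines
$g$. If $g\ne0$ it also determines $S$.
\end{thm}

Behind this theorem is the identity
\begin{equation}\label{eq:reverse}
c(r+\Delta/2)-c(r-\Delta/2)+\Delta\int b(r+u)\,\dd g(u)=0,\qquad r\in\mathbb R,
\end{equation}
which follows from (\ref{eq:ft}) by taking Fourier transforms. The usual normal
equation $\sigma*g=b$ is biased by aliasing. In contrast, (\ref{eq:reverse}) is
exact, linear in $g$ and involves only estimable quantities.

\subsection{The minimax risk}

We now build an estimator from these two equations. Let $\bar v=KL^2$, which
bounds $c(0)$. For $\zeta\sim N(0,1)$ and $v\in[0,\bar v]$ put
$\Phi_0(v)=\E\phi(\sqrt v\zeta)$ and $\Phi_1(v)=\E\phi'(\sqrt v\zeta)$. For
$x\in\mathbb R$ let $H_1(v,x)=\E\phi'(\zeta_1)\phi'(\zeta_2)$, where
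$(\zeta_1,\zeta_2)$ is centered Gaussian with variances $v$ and with covariance
the point of $[-v,v]$ nearest to $x$. Define
$$H(v,x)=\Phi_0(v)^2+\int_0^xH_1(v,y)\,\dd y.$$
In the Gaussian model, with $v=c(0)$, Gaussian integration by parts gives the
classical formulas of Bussgang and Price, cf.\ \cite{Brillinger},
\begin{equation}\label{eq:price}
\E\,\xi_l\lambda_{s_l+r}=\Delta\Phi_1(v)b(r),\qquad
\rho(r):=\E\lambda_s\lambda_{s+r}=H(v,c(r)).
\end{equation}
Finally, let $k_h=(2h)^{-1}1_{[-h,h]}$, $R=2A+2\Delta_0+1$ and
$$I=[-A-\Delta_0-1,\,A+\Delta_0+1],\qquad J=[R+2,\,t-R-2].$$

\begin{alg}\label{alg}
Fix bandwidths $h,h_*\in(0,1]$ and a weight $\mu\ge0$.
\begin{enumerate}
\item Let $\hat v\in[0,\bar v]$ minimize $|\Phi_0(\hat v)-N_t/t|$. Put
$$\hat\rho(r)=\frac{\sqrt t}{|J|}\,
\#\{(i,j)\mid i\ne j,\ \tau_i\in J,\ r\le\tau_j-\tau_i<r+t^{-1/2}\}$$
and define $\hat c(r)$ by $H(\hat v,\hat c(r))=\hat\rho(r)$.
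\item With $t_\Delta=\Delta\,\#\{l\mid s_l\in J\}$ compute the signed measures
$$\hat\sigma=\frac1{t_\Delta}\sum_{s_l,s_j\in J}\xi_l\xi_j\,\delta_{s_l-s_j},
\qquad
\hat b=\frac1{t_\Delta\Phi_1(\hat v)}\sum_{s_l\in J}\sum_{i\le N_t}
\xi_l\,\delta_{\tau_i-s_l}.$$
Compute $\hat b_*$ as $\hat b$, but from the subgrid of mesh
$\Delta_*=\Delta\lceil\Delta_0/\Delta\rceil\in[\Delta_0,2\Delta_0]$.
\item With
$\hat Tf=\hat c(\cdot+\Delta_*/2)-\hat c(\cdot-\Delta_*/2)
+\Delta_*\int\hat b_*(\cdot+u)\,\dd f(u)$,
let $\hat g$ be the minimizer over $\mathcal G$, of least norm, of
$$\Lambda(f)=\langle k_h*f,\;k_h*(\hat\sigma*f-2\hat b)\rangle
+\mu\,\|k_{h_*}*\hat Tf\|^2_{L_2(I)}.$$
\end{enumerate}
\end{alg}

The first term of $\Lambda$ is a smoothed least squares contrast, and the
second penalizes violations of (\ref{eq:reverse}). As $\hat\sigma$ is positive
semidefinite, $\Lambda$ is a continuous convex quadratic function, whatever
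$\phi$ is. The constraint $f\in\mathcal G$ corresponds, via a Lagrange
multiplier, to a Sobolev penalty.

Define
$$Q(t,\Delta)=t^{-\frac{2m}{2m+1}}
+\min\left\{a(t,\Delta),\;t^{-\frac m{2m+1}}\right\},$$
where
$$a(t,\Delta)=\begin{cases}\Delta^2,&m=1,\\
(\Delta^{4m+4}\,t^{2-m})^{1/(2m-1)},&m\ge2.\end{cases}$$
The two entries of the minimum are equal at $\Delta_t:=t^{-1/(4m+2)}$.

\begin{thm}\label{thm:main}
In the Gaussian model, uniformly in $0<\Delta\le\Delta_0$,
$$\inf_{\tilde g}\ \sup_{g\in\mathcal G_0,\,S\in\mathcal S}
\E\|\tilde g-g\|_2^2\;\asymp\;Q(t,\Delta),$$
where the infimum is over all estimators. If $\Delta\ge\Delta_t$, and in
particular if $\Delta$ is fixed, then $Q(t,\Delta)\asymp t^{-m/(2m+1)}$ and the
result also holds with $\mathcal G$ in place of $\mathcal G_0$. The upper
bounds are attained by Algorithm \ref{alg} with $h=Q^{1/(2m)}$ and
\begin{enumerate}
\item[(a)] $h_*=h$ and $\mu=\sqrt t$ if $\Delta\ge\Delta_t$;
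\item[(b)] $h_*=(\Delta^2\sqrt t)^{-1/(2m-1)}$ and $\mu=\sqrt t\,(\Delta/h_*)^2$
if $m\ge3$ and $t^{-1/4}<\Delta<\Delta_t$;
\item[(c)] $\mu=0$ in the remaining cases.
\end{enumerate}
\end{thm}

\begin{rem}
The proof shows that $t^{-2m/(2m+1)}$ is the minimax rate when $Z$ is observed
continuously. A grid therefore loses nothing in rate if and only if
$$\Delta\lesssim t^{-1/3}\quad(m=1),\qquad
\Delta\lesssim t^{-\frac{2m^2+m+2}{4(m+1)(2m+1)}}\quad(m\ge2),$$
while every mesh between $\Delta_t$ and $\Delta_0$ gives the rate of a
continuous record of length $\sqrt t$. The lower bounds use only covariates for
which the $\xi_l$ are i.i.d.\ $N(0,\Delta)$. Knowing the distribution of the
sampled covariate does not help.
\end{rem}

Informally, the square root arises as follows. Above the Nyquist frequency the
factors of $GS$ are separated through $|G|^2S$, which is estimated with an
error of order $t^{-1/2}$. Components of $G$ smaller than $t^{-1/4}$ therefore
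cannot be resolved. The next result confirms that the unknown spectrum is
responsible.

\begin{prop}\label{prop:known}
If $S$ is known in the Gaussian model, there is for every $\Delta\le\Delta_0$
an estimator with risk $\lesssim t^{-2m/(2m+3)}=o(t^{-m/(2m+1)})$ on
$\mathcal G$.
\end{prop}

For affine $\phi$, the case of the representation theorem in \cite{Hansen}, the
upper bound at a fixed mesh does not require a Gaussian covariate. Write $Z(B)$
for the increment of $Z$ over an interval $B$.

\begin{prop}\label{prop:affine}
Let $\phi(x)=x+\beta_0$ on $[-\beta_0,\infty)$, $g\in\mathcal G$,
$S\in\mathcal S$ and $\Delta=\Delta_0$. Suppose that for a bounded, decreasing,
integrable function $\alpha$,
$$|\mathrm{Cov}(Z(s+B_1)Z(s+B_2),\,Z(s'+B_3)Z(s'+B_4))|\le\alpha(|s-s'|)$$
for all $s,s'$ and all intervals $B_j\subseteq[-3R,3R]$. Run Algorithm
\ref{alg} with $\hat c=\hat\rho-\beta_0^2$, $\Phi_1=1$ and the tuning (a). Then
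$\E\|\hat g-g\|_2^2\le Ct^{-m/(2m+1)}$, where $C$ may also depend on $\alpha$.
\end{prop}

The covariance condition holds, for instance, for a centered stationary
counting process with finite fourth moments and a finite range of dependence.

\subsection{Multivariate and additive models}

Let $Z$ have $d$ coordinates and spectral density matrix $S$. Given $Z$, let
$N^1,\dots,N^p$ be independent Poisson processes with intensities
$$\lambda^i_s=\phi_i\Big(\sum_{j=1}^d\int g_{ij}(s-u)\,\dd Z^j_u\Big),$$
where each $\phi_i$ is strictly monotone. Let $G=(\F g_{ij})$ be the
$p\times d$ transfer matrix.

\begin{thm}\label{thm:multi}
Suppose that $G$ has rank $d$ at some frequency and that $S$ is invertible on a
set of positive measure. Then every model with the same distribution of
$(N,(\xi_l)_{l\ge1})$ has the same $g$ and $S$. The rank condition cannot be
dropped: for $p=1$, $d=2$ and every $\Delta$ there are two Gaussian models with
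different filter functions, eigenvalues of $S$ in $[K^{-1},K]$, and the same
distribution of $(N,\xi)$.
\end{thm}

The rank condition asks for at least as many point processes as coarsely
observed covariates. So, unlike the likelihood for a fully observed covariate,
the problem does not split into $p$ separate problems.

\section{Example}

Take $\phi(x)=e^x$ and $m=2$, the order associated with cubic splines. Then
$\Phi_0(v)=\Phi_1(v)=e^{v/2}$ and $H(v,x)=e^{v+x}$ for $|x|\le v$. When no
truncation is active,
$$\hat c(r)=\log\frac{\hat\rho(r)}{(N_t/t)^2}$$
is the logarithm of the empirical pair correlation function, and $\hat b$ is,
up to edge effects, the spike-triggered average of the sampled stimulus. The
minimax risk on $\mathcal G_0$ is of order
$$\begin{cases}t^{-4/5}&\text{for }\Delta\le t^{-1/5},\\
\Delta^4&\text{for }t^{-1/5}\le\Delta\le t^{-1/10},\\
t^{-2/5}&\text{for }t^{-1/10}\le\Delta\le\Delta_0.\end{cases}$$
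In the first two regimes least squares on the sampled covariate is optimal. In
the third the estimator relies on the pair correlation function.

The covariates used for Proposition \ref{prop:nogo} are also explicit. They
satisfy
$$\E(Z_{u+s}-Z_u)^2=|s|\pm2\delta\chi(s/\delta),$$
where $\delta<\Delta$ and $\chi$ is a small smooth even function supported in
$(-1,1)$ with $\chi(0)=0$. Both are Brownian on the grid. With suitable filter
functions they have the same conditional event rate given $\xi$ at every time,
yet their pair correlation functions differ.

\section{Discussion}\label{sec:discussion}

The question from \cite{Hansen} was how reliable the approximated likelihood is
for a coarsely observed covariate. We have shown that it cannot be repaired by
a better numerical approximation, and that a second order estimating equation
restores consistency and gives the optimal rate.

Some cases are not covered. The intensity does not depend on the history of $N$
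itself. The sharp rates are for Gaussian covariates, and for a non-affine
$\phi$ with a non-Gaussian covariate we have only proved identifiability. For
$\Delta<\Delta_t$ the rate is determined on $\mathcal G_0$ but not on
$\mathcal G$. The tuning uses $m$, $L$ and $K$, and we have not studied
adaptation.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof (Proposition \ref{prop:nogo})]
Take an even $\chi\in C_c^\infty(-1,1)$ with $\chi\ne0$ and $\chi(0)=0$, so
small that $P_1(x)=x^2\F\chi(x)$ satisfies $|P_1|\le1-K^{-1}$. As
$\int\F\chi=0$, the real even function $P_1$ takes both signs. For
$\delta<\min(\Delta,A/4)$ and $g\in C_c^\infty(A/4,3A/4)$ define
$$P(\omega)=P_1(\delta\omega),\qquad S_\pm=1\mp P,\qquad G_\pm=G(1\pm P).$$
Here $P/\omega^2$ is the Fourier transform of $\delta\chi(\cdot/\delta)$. Hence
$G_\pm$ are the transforms of real functions $g_\pm\in C_c^\infty(0,A)$. Since
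$\chi(\cdot/\delta)$ vanishes on $\Delta\mathbb Z$, Poisson summation shows
that $P/\omega^2$ has periodization $0$. Thus $\sigma$ is the same for both
parameters, and so is $b$, because $G_+S_+=G_-S_-$.

The variances of $Y_s$ differ by $\pi^{-1}\int|G|^2P(1-P^2)$, a quadratic form
in $g$. Take $g(u)=\psi(u)\cos(xu/\delta)$ with fixed $x\ne0$ and
$0\neq\psi\in C_c^\infty(A/4,3A/4)$. As $\delta\to0$ the form converges to a
positive multiple of $P_1(x)(1-P_1(x)^2)$. For small $\delta$ it therefore
takes both signs, and it vanishes at some $g\ne0$. After scaling this $g$ we
have $g_\pm\in\mathcal G_0$, and $g_+\ne g_-$ because $GP$ is a non-zero entire
function. The centered Gaussian family $(Y_s,\xi)$ now has the same covariances
under both parameters. The last claim follows from
$\E\int V_s\,\dd N_s=\int\E[V_s\phi(Y_s)]\,\dd s$.
\end{proof}

\begin{proof}[Proof (Theorems \ref{thm:ident} and \ref{thm:multi})]
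For bounded $U$ and compactly supported $f_i\ge0$,
$$\E\Big[U(\xi)e^{-\sum_i\int f_i\dd N^i}\Big]
=\E\Big[U(\xi)e^{-\sum_i\int(1-e^{-f_i(s)})\lambda^i_s\dd s}\Big].$$
By uniqueness of Laplace functionals, the joint distribution of $\xi$ and the
random measures $\lambda^i_s\dd s$ is determined. By left continuity,
$Y^i_s=\phi_i^{-1}(\lim_n n\int_{s-1/n}^s\lambda^i_u\dd u)$ for $s>0$. So the
covariance functions $c$ and $b$ are determined at all lags.

Let $(\tilde G,\tilde S)$ belong to another model with the same distribution.
Since $q\ne0$ a.e., the matrix form of (\ref{eq:ft}) gives
$GS=\tilde G\tilde S$ and $GSG^*=\tilde G\tilde S\tilde G^*$. Consequently
$$GS(G-\tilde G)^*=0\quad\text{a.e.}$$
The entries of $G$ are entire, so $G$ has rank $d$ almost everywhere. Then
$G=\tilde G$ on a set of positive measure, hence everywhere, and $S=\tilde S$
follows. For $p=d=1$ this proves Theorem \ref{thm:ident} when one of the two
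filter functions is non-zero, and otherwise they are equal.

For the counterexample take $P$ and any $g\ne0$ as in the previous proof, and
$$S_\pm=\begin{pmatrix}1&\mp P\\ \mp P&1\end{pmatrix},\qquad
G_\pm=(G,\ \pm PG).$$
The $\xi_l$ are i.i.d.\ with independent $N(0,\Delta)$ coordinates. Also
$G_\pm S_\pm=((1-P^2)G,\,0)$ and $G_\pm S_\pm G_\pm^*=(1-P^2)|G|^2$. Hence the
whole Gaussian process $(Y,\xi)$ has the same distribution for both signs.
\end{proof}

We turn to the upper bounds. Let $b_*$ be the function $b$ for the mesh
$\Delta_*$, and let $\epsilon(h)$ be the sum of the $L_2([-R,R])$-norms of
$$k_h*(\hat\sigma-\sigma),\quad k_h*(\hat b-b),\quad k_h*(\hat b_*-b_*),\quad
k_h*(\hat c-c).$$

\begin{lem}\label{lem:noise}
In the Gaussian model $\E\epsilon(h)^2\lesssim1/(th)$ for $0<h\le1$.
\end{lem}

\begin{proof}
Throughout, $f$ is a bounded function supported in $[-R-1,R+1]$, and $v=c(0)$.
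We have $\E(Y_s-Y_{s'})^2\le K\|g(s-\cdot)-g(s'-\cdot)\|_2^2\lesssim|s-s'|$. By
the inequalities of Dudley and Borell, \cite{Adler}, the supremum of $\lambda$
over an interval of fixed length has uniformly bounded moments of every order.

For a smooth functional $F$ of $Z$ define $\nabla F\in L_2(\mathbb R)$ by the
chain rule and $\nabla\int f_1\,\dd Z=f_1$. Since $S\le K$, the Gaussian
Poincar\'e inequality, \cite{Pisier}, gives
\begin{equation}\label{eq:poincare}
\E|F-\E F|^j\lesssim\E\|\nabla F\|_2^j,\qquad j=2,4.
\end{equation}
Below, $\nabla F=\int y_s\,\dd s$ with each function $y_s$ supported within a
bounded distance of $s$. The Cauchy--Schwarz inequality then gives
$\|\nabla F\|_2^2\lesssim\int\|y_s\|_2^2\,\dd s$. In particular,
\begin{equation}\label{eq:averages}
\E|F-\E F|^4\lesssim t^2\quad\text{for }F=\int_0^t\lambda_s\dd s
\ \text{ and }\ F=\int_J\lambda_s\lambda_{s+r}\dd s,\ |r|\le R+2.
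\end{equation}
Hence $\mathrm{Var}(N_t)\lesssim t$. As
$\Phi_0'(v)=\frac12\E\phi''(\sqrt v\zeta)\gtrsim1$ on $[0,\bar v]$,
\begin{equation}\label{eq:v}
\E(\hat v-v)^2\lesssim1/t.
\end{equation}
By Gaussian integration by parts and $\phi\in C^3$, the functions $\Phi_0$,
$\Phi_1$ and $H_1$ are Lipschitz. They also lie between positive constants.

\emph{The measure $\hat\sigma$.} The covariance matrix of $\xi$ has norm at
most $K\Delta$. The variance formula for Gaussian quadratic forms gives
$\mathrm{Var}\int f\dd\hat\sigma\lesssim t^{-1}\Delta\sum_jf(j\Delta)^2$. For
$f=k_h(r-\cdot)$ the integral of this over $r\in[-R,R]$ is $\lesssim1/(th)$. On
$[-R-1,R+1]$ the bias is $-t_\Delta^{-1}|r|\sigma(\dd r)$, and there
$|r|=R+1-(R+1-|r|)_+$. The triangle function has an integrable Fourier
transform. So, by (\ref{eq:alias}), the bias agrees on that interval with a
measure whose transform is $O(1/t)$. Its contribution is $\lesssim1/(t^2h)$.

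\emph{The measures $\hat b$ and $\hat b_*$.} We have
$t_\Delta\Phi_1(\hat v)\int f\dd\hat b=\int W_s\dd N_s$, where
$$W_s=\sum_{s_l\in J}f(s-s_l)\xi_l=\int f_s\,\dd Z.$$
The step function $f_s$ is supported within a bounded distance of $s$, and
$\int\|f_s\|_2^2\dd s=t_\Delta\|f\|_2^2$. By (\ref{eq:price}) the mean of
$\int W_s\dd N_s$ is $t_\Delta\Phi_1(v)\int fb$. The expected conditional
variance given $Z$ is $\int\E W_s^2\lambda_s\dd s\lesssim t\|f\|_2^2$. The
conditional mean $\int W_s\lambda_s\dd s$ has
$y_s=\lambda_sf_s+W_s\phi'(Y_s)g(s-\cdot)$, so by (\ref{eq:poincare}) its
variance obeys the same bound. Take $f=k_h(r-\cdot)$ and integrate over $r$. By
(\ref{eq:v}) and $\|b\|_2\lesssim1$, the bounded factor
$\Phi_1(v)/\Phi_1(\hat v)$ adds only $O(1/t)$. The argument for $\hat b_*$ is
the same.

\emph{The function $\hat c$.} We claim that, for $|r|\le R+1$,
\begin{equation}\label{eq:rho}
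\begin{gathered}
\|\E\hat\rho-\rho\|_{L_2([-R-1,R+1])}^2\lesssim\frac1t,\qquad
\mathrm{Var}\int f\hat\rho\lesssim\frac{\|f\|_2^2}t,\\
\E|\hat\rho(r)-\E\hat\rho(r)|^4\lesssim\frac1t.
\end{gathered}
\end{equation}
Since $|G(\omega)|\lesssim(1+|\omega|)^{-1}$, (\ref{eq:ft}) gives
$\|c'\|_2\lesssim1$, and thus $\|\rho'\|_2\lesssim1$. As $\E\hat\rho(r)$ is the
average of $\rho$ over $[r,r+t^{-1/2}]$, the first bound follows.

Next, $|J|\int f\hat\rho=\sum_{i\ne j}\beta(\tau_i,\tau_j)$, where $\beta$ is
the symmetrization of $1_J(s)\bar f(s'-s)$ and $\bar f$ is a moving average of
$f$. By the Mecke formula, \cite{Last}, the conditional variance of this sum is
$$2\iint\beta(s,s')^2\lambda_s\lambda_{s'}\dd s\,\dd s'
+4\int\Big(\int\beta(s,s')\lambda_{s'}\dd s'\Big)^2\lambda_s\dd s.$$
Its expectation is $\lesssim t\|f\|_2^2$. By (\ref{eq:averages}) the variance
of the conditional mean is $\lesssim t\|f\|_1^2\lesssim t\|f\|_2^2$. This
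proves the second bound.

For the third, let $U_l$ be the number of pairs counted in $\hat\rho(r)$ that
have $\tau_i\in[l,l+1)$. Let $M_l$ be the number of events, and $\bar\lambda_l$
the supremum of $\lambda$, within distance $R+3$ of $l$. Then
$U_l^j\le U_lM_l^{2j-2}$, and the Mecke formula gives
$\E(U_l^j\mid Z)\lesssim t^{-1/2}(1+\bar\lambda_l)^{2j}$ for $j=2,4$. Given
$Z$, the $U_l$ split into a bounded number of families of independent
variables. Therefore
$$\E\Big|\sum_l\big(U_l-\E(U_l\mid Z)\big)\Big|^4
\lesssim\E\Big(\sum_l\E(U_l^2\mid Z)\Big)^2+\sum_l\E U_l^4\lesssim t.$$
Multiplication by $(\sqrt t/|J|)^4$ gives $O(1/t)$. By (\ref{eq:averages}) the
conditional mean contributes $O(t^{-2})$. This proves (\ref{eq:rho}).

Finally, $H(\hat v,\hat c)-H(\hat v,c)=\hat\rho-\rho+O(|\hat v-v|)$. By the
properties of $H_1$ we get first
$|\hat c-c|\lesssim|\hat\rho-\rho|+|\hat v-v|$ and then
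$$\hat c-c=\frac{\hat\rho-\rho}{H_1(v,c)}
+O\big(|\hat v-v|+|\hat\rho-\rho|^2\big).$$
By (\ref{eq:v}), (\ref{eq:rho}) and boundedness of $\rho$, the remainder has
expected squared norm $\lesssim1/t$ in $L_2([-R-1,R+1])$. For the leading term
use the first two bounds in (\ref{eq:rho}) with $f=k_h(r-\cdot)/H_1(v,c)$.
\end{proof}

The next two lemmas are deterministic. The first shows that a bounded range of
lags suffices, although $S$ need not be smooth.

\begin{lem}\label{lem:coercive}
Let $S\in\mathcal S$, let $f\in L_2$ be real and supported in $[-A-1,A+1]$, and
let $\F y=2i\sin(\omega\Delta_*/2)\,S\,\F f$. Then
$\|f\|_2\lesssim\|y\|_{L_2(I)}$.
\end{lem}

\begin{proof}
The function $f_1=f(\cdot+\Delta_*/2)-f(\cdot-\Delta_*/2)$ is supported in $I$,
and $\F y=S\,\F f_1$. Hence
$K^{-1}\|f_1\|_2^2\le\langle y,f_1\rangle\le\|y\|_{L_2(I)}\|f_1\|_2$. On its
support, $f$ is a telescoping sum of at most $1+(2A+2)/\Delta_0$ translates of
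$f_1$, so $\|f\|_2\lesssim\|f_1\|_2$.
\end{proof}

\begin{lem}\label{lem:interp}
Let $h$ be sufficiently small and let $\kappa$ be a probability density on
$[-2h,2h]$. Then $\|f\|_2\lesssim\|\kappa*f\|_2+h^m\|f\|_{m,2}$ for all
$f\in W^{m,2}$.
\end{lem}

\begin{proof}
With $f'$ the derivative on $(0,A)$,
$$\|f-f(\cdot-x)\|_2^2\le x^2\|f'\|_2^2+2|x|\|f\|_\infty^2,\qquad
\|f\|_\infty^2\le A^{-1}\|f\|_2^2+2\|f\|_2\|f'\|_2.$$
For small $h$ this gives $\|f-\kappa*f\|_2\le\frac12\|f\|_2+Ch\|f'\|_2$, and
thus $\|f\|_2\lesssim\|\kappa*f\|_2+h\|f'\|_2$. For $m\ge2$ conclude by Young's
inequality and the interpolation inequality
$\|f'\|_2\lesssim\|f\|_2^{1-1/m}\|f\|_{m,2}^{1/m}$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}, upper bounds)]
Put $z=k_h*(\hat g-g)$, $D=\F(\hat g-g)$ and
$$V=\|\F k_{h_*}\,GD\|_2,\qquad B=\int|\F k_h|^2\,w\,|G||D|\,\dd\omega.$$
The change in the first term of $\Lambda$ from $g$ to $\hat g$ is
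$$\langle z,\hat\sigma*z\rangle+2\langle z,k_h*(\hat\sigma*g-\hat b)\rangle.$$
The function $z$ is supported in $[-1,A+1]$, and $g,\hat g$ are bounded in
$L_1$. So replacing $(\hat\sigma,\hat b)$ by $(\sigma,b)$ costs
$O(\epsilon(h)\|z\|_2)$. By (\ref{eq:ft}) and (\ref{eq:alias}) the change is
at least
$$K^{-1}\|z\|_2^2-CB-C\epsilon(h)\|z\|_2.$$

Define $Tf$ as $\hat Tf$ with $(c,b_*)$ in place of $(\hat c,\hat b_*)$. For
$f\in\mathcal G$ we have
$\|k_{h_*}*(\hat Tf-Tf)\|_{L_2(I)}\lesssim\epsilon(h_*)$. By (\ref{eq:reverse})
and (\ref{eq:ft}),
$$Tg=0,\qquad \F(T\hat g)=-2i\sin(\omega\Delta_*/2)\,S\,G\overline D.$$
Now $\F k_{h_*}G\overline D$ is the transform of a real function supported in
$[-A-1,A+1]$. Lemma \ref{lem:coercive} gives
$V\lesssim\|k_{h_*}*T\hat g\|_{L_2(I)}$. So the change in the second term of
$\Lambda$ is at least $\mu(V^2/C-C\epsilon(h_*)^2)$. From
$\Lambda(\hat g)\le\Lambda(g)$ we obtain
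\begin{equation}\label{eq:basic}
\|z\|_2^2+\mu V^2\lesssim\epsilon(h)^2+\mu\,\epsilon(h_*)^2+B.
\end{equation}

Note that $1/(th)\le h^{2m}=Q$. By Lemma \ref{lem:interp} it suffices to prove
$\E\|z\|_2^2\lesssim Q$. The aliasing term $B$ contains the same factor $G$ as
$V$, so no lower bound on $|G|$ is needed. This is a variational source
condition in the spirit of \cite{Hofmann}, which here holds automatically. In
each case we bound $B$ by the Cauchy--Schwarz inequality, absorb $V$ and
$\|z\|_2$ in the left side of (\ref{eq:basic}), and apply Lemma
\ref{lem:noise}.

(a) For every $g\in\mathcal G$ we have
$B\le\|\F k_h\|_2V\lesssim h^{-1/2}V$. Hence
$$\E\|z\|_2^2\lesssim\frac{1+\mu}{th}+\frac1{\mu h}
\lesssim\frac1{h\sqrt t}\asymp t^{-m/(2m+1)}.$$

(b) For $g\in\mathcal G_0$ we have $\|(1+|\omega|)^mG\|_2\lesssim1$. Split the
integral $B$ at $|\omega|=1/h_*$. Use $w\le\Delta^2\omega^2$, and use
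$\F k_{h_*}\ge\frac12$ on the inner part. This gives
$$B\lesssim\Delta^2h_*^{-5/2}V+\Delta^2h_*^{m-2}\|z\|_2$$
and therefore
$$\E\|z\|_2^2\lesssim Q+\frac\mu{th_*}+\frac{\Delta^4}{\mu h_*^5}
+\Delta^4h_*^{2m-4}.$$
Each of the last three terms equals $a(t,\Delta)\le Q$.

(c) For $g\in\mathcal G_0$ we have
$B\lesssim\|wG\|_2\|z\|_2\lesssim\Delta^{\min(m,2)}\|z\|_2$. So
$\E\|z\|_2^2\lesssim Q+\Delta^{2\min(m,2)}$. The last term equals
$a(t,\Delta)\le Q$ if $m\le2$, and it is at most $1/t$ if $m\ge3$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:known})]
Let $b_{*,f}$ be the function $b_*$ for the filter function $f$. It is known
and linear in $f$. With $\kappa=k_h*k_h$ let $\tilde g$ minimize
$\|\kappa'*(\hat b_*-b_{*,f})\|_{L_2(I)}$ over $f\in\mathcal G$. Since
$\kappa'=(k_h(\cdot+h)-k_h(\cdot-h))/(2h)$, we get
$\|\kappa'*b_{*,\tilde g-g}\|_{L_2(I)}\le2\epsilon(h)/h$ for small $h$. Lemma
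\ref{lem:coercive} applies to $\kappa*(\tilde g-g)$ with
$y=\Delta_*\kappa'*b_{*,\tilde g-g}$. Together with Lemmas \ref{lem:noise} and
\ref{lem:interp} it gives a risk $\lesssim1/(th^3)+h^{2m}$. Take
$h=t^{-1/(2m+3)}$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:affine})]
The proof of case (a) used Gaussianity only through Lemma \ref{lem:noise}, so
we verify its conclusion. Now $\rho=\beta_0^2+c$ and
$\E\,\xi_l\lambda_{s_l+r}=\Delta b(r)$. The variable $Y_s$ is an integral of
increments of $Z$ within $[s-A,s]$ against a measure of bounded total
variation. The covariance condition thus bounds the fourth moments of
$\lambda_s$ and $\xi_l$. For lags up to $R+2$ it also gives variances $O(t)$
for
$$\sum_{s_l,s_{l+j}\in J}\xi_l\xi_{l+j},\qquad
\sum_{s_l\in J}\xi_l\lambda_{s_l+r},\qquad
\int_J\lambda_s\lambda_{s+r}\dd s,$$
the terms linear in $Z$ being controlled by $S\le K$. The first variance bound
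handles the finitely many relevant atoms of $\hat\sigma$. The other two handle
the conditional means of $\int f\dd\hat b$ and $\int f\hat\rho$. The
conditional variances involve only moments of order at most three, and $W_s$
has a bounded number of terms. They and the biases are therefore bounded as in
Lemma \ref{lem:noise}. As $\hat c-c=\hat\rho-\rho$, there is no remainder term.
\end{proof}

For the lower bound we need to know that a change in the covariance of the
linear predictor is hard to detect from the events.

\begin{lem}\label{lem:tv}
Let $\phi$ be as in the Gaussian model. For $i=0,1$ let $(Y^i,\xi)$ be centered
and jointly Gaussian, where $\xi$ is a finite vector and $Y^i$ is stationary
with continuous covariance function $c_i$ and $c_i(0)\le\bar v$. Suppose that
$\mathrm{Cov}(\xi)$ and $\mathrm{Cov}(Y_s^i,\xi)$ do not depend on $i$. Let
$\mathbb P_i$ be the distribution of $((N_s)_{s\le t},\xi)$ when $N$ is
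conditionally Poisson with intensity $\phi(Y^i)$. Then, with $\dot c=c_1-c_0$,
$$\|\mathbb P_1-\mathbb P_0\|_{TV}
\lesssim\sqrt t\,\big(\|\dot c\|_2+|\dot c(0)|\big).$$
\end{lem}

\begin{proof}
Two Poisson processes can be coupled to differ with probability at most the
$L_1$-distance between their intensities. Divide $[0,t]$ into cells of length
$\delta\le1$ and freeze $Y^i$ at the left end point $u_l$ of each cell. This
changes $\mathbb P_i$ by $o(1)$ as $\delta\to0$. The cell counts $n_l$ and
$\xi$ are then sufficient.

Let $\pi_l$ be the Poisson probability of $n_l$ for the mean $\delta\phi(y_l)$.
With $\phi$ and its derivatives evaluated at $y_l$, put
\begin{align*}
X_l&=\frac{\partial_{y_l}\pi_l}{\pi_l}=\frac{\phi'}\phi(n_l-\delta\phi),\\
X_{ll}&=\frac{\partial_{y_l}^2\pi_l}{\pi_l}
=\frac{\phi'^2}{\phi^2}\big((n_l-\delta\phi)^2-n_l\big)
+\frac{\phi''}\phi(n_l-\delta\phi),
\end{align*}
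and $X_{lj}=X_lX_j$ for $l\ne j$. Given $y$, the $X_{lj}$ with $l\le j$ are
centered and orthogonal, and
$$\E(X_l^2\mid y)=\delta\frac{\phi'^2}\phi,\qquad
\E(X_{ll}^2\mid y)=2\delta^2\frac{\phi'^4}{\phi^2}+\delta\frac{\phi''^2}\phi.$$

Interpolate linearly between the two covariance matrices of $(y,\xi)$, and
write $\E_x$, $x\in[0,1]$, for the corresponding expectations. Given $\xi$, the
mean of $y$ does not depend on $x$, and its covariance matrix has derivative
$(\dot c(u_l-u_j))$. For a function $U$ of the counts and $\xi$ with $|U|\le1$,
Gaussian integration by parts conditionally on $\xi$ gives
$$\frac{\dd}{\dd x}\E_xU=\frac12\E_x\Big[U\sum_{l,j}\dot c(u_l-u_j)X_{lj}\Big].$$
The growth conditions on $\phi$ justify the differentiation. Each $y_l$ is
centered Gaussian with variance at most $\bar v$. By orthogonality, the square
of the right side is
$$\lesssim\delta^2\sum_{l,j}\dot c(u_l-u_j)^2+t\,\dot c(0)^2.$$
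As $\delta\to0$ the first term tends to
$\int_0^t\int_0^t\dot c(s-s')^2\dd s\,\dd s'\le t\|\dot c\|_2^2$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}, lower bounds)]
We use Assouad's lemma, Theorem 2.12 in \cite{Tsybakov}, in the following form.
Suppose that models indexed by $\theta\in\{0,1\}^n$ satisfy
$\|g_\theta-g_{\theta'}\|_2^2\ge\alpha\,\#\{j\mid\theta_j\ne\theta_j'\}$, and
that the total variation distance is at most $\frac12$ whenever $\theta$ and
$\theta'$ differ in one coordinate. Then every estimator has maximal risk at
least $n\alpha/16$.

Fix an even $\psi\in C_c^\infty(-A/4,A/4)$ with $\F\psi\ge0$ and $\F\psi(0)=1$.
Choose $\delta>0$, and then $M>2\delta$, such that on $[-\delta,\delta]$ we
have $\F\psi\ge\frac12$ and $\sum_{j\ne0}\F\psi(\cdot+jM)\le\frac14$. For
$j=1,\dots,n$ let $\omega_j=M(n+j)$ and
$$\Psi_j=\F\psi(\cdot-\omega_j)+\F\psi(\cdot+\omega_j),\qquad
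\Psi=\sum_j\Psi_j,\qquad\Psi_\theta=\sum_j\theta_j\Psi_j.$$
If $\theta_j\ne\theta_j'$, then
\begin{equation}\label{eq:sep}
\Psi\ge\tfrac12\quad\text{and}\quad|\Psi_\theta-\Psi_{\theta'}|\ge\tfrac14
\quad\text{on }[\omega_j-\delta,\omega_j+\delta].
\end{equation}
As $\F\psi$ decreases rapidly, for every $\nu$,
\begin{equation}\label{eq:decay}
\Psi(\omega)\le C_\nu\big(1+(|\omega|-2Mn)_+\big)^{-\nu},\qquad
\int(1+\omega^2)^m\Psi^2\lesssim n^{2m+1}.
\end{equation}
Below, $\gamma_0>0$ is a sufficiently small constant.

\emph{Continuous observation.} Let $Z$ be a fully observed Brownian motion.
Take $n=\lceil t^{1/(2m+1)}\rceil$, $\gamma^2=\gamma_0n^{-2m-1}$ and
$G_\theta=\gamma e^{-i\omega A/2}\Psi_\theta$. Then $g_\theta\in\mathcal G_0$.
The squared Hellinger distance between neighboring models, with intensities
$\lambda$ and $\lambda'$, is at most
$\E\int_0^t(\sqrt{\lambda_s}-\sqrt{\lambda_s'})^2\dd s
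\lesssim t\gamma^2\le\gamma_0$. By (\ref{eq:sep}) the risk is
$\gtrsim n\gamma^2\asymp t^{-2m/(2m+1)}$. This bound holds a fortiori for every
$\Delta$.

\emph{The models for $\Delta\le\Delta_t$.} Let $1\le n\le\pi/(4M\Delta)$. For a
small constant $\eta>0$ define
$$p_\theta=1+\eta\Delta^2\omega^2\Psi_\theta,\qquad
G_\theta=\gamma e^{-i\omega A/2}\Psi p_\theta,$$
where
$$\gamma^2=\gamma_0\min\{n^{-2m-1},\,t^{-1/2}(n\Delta)^{-2}\}.$$
By (\ref{eq:decay}), $1\le p_\theta\le1+C\eta$. Both $\Psi$ and
$\omega^2\Psi_\theta$ are transforms of real functions in
$C_c^\infty(-A/4,A/4)$. Hence $g_\theta\in C_c^\infty(0,A)$, and
$g_\theta\in\mathcal G_0$ by (\ref{eq:decay}).

The spectral density $1/p_\theta$ would make the cross-spectrum independent of
$\theta$, but it would be visible in the distribution of $\xi$. We cancel this
effect in the band $\Omega=\{\omega\mid\pi/\Delta<|\omega|<2\pi/\Delta\}$, where
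$G_\theta$ is negligible. Put
$$S_\theta=\frac1{p_\theta}+S^\circ_\theta,\qquad
S^\circ_\theta(\omega)=\eta\Delta^2\omega^21_\Omega(\omega)
\sum_{j\in\mathbb Z}\frac{\Psi_\theta}{p_\theta}(\omega+2\pi j/\Delta).$$
By (\ref{eq:decay}) and $2Mn\le\pi/(2\Delta)$ we have
$0\le S_\theta^\circ\le C\eta$. So $S_\theta\in\mathcal S$ for a suitable
$\eta$, which we now fix. The translates of $\Omega$ by multiples of
$2\pi/\Delta$ tile the line up to a null set, and
$(1/p_\theta-1)/\omega^2=-\eta\Delta^2\Psi_\theta/p_\theta$. Therefore
$(S_\theta-1)/\omega^2$ has periodization $0$, and the $\xi_l$ are i.i.d.\
$N(0,\Delta)$ for every $\theta$.

\emph{Distances between the models.} Write $Z$ as a sum of independent Gaussian
processes with spectral densities $1/p_\theta$ and $S^\circ_\theta$, and
correspondingly $Y=Y'+Y^\circ$. By (\ref{eq:decay}),
$\E(Y_s^\circ)^2\lesssim\int_\Omega\Psi^2$, which is $O(\Delta^\nu)$ for every
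$\nu$. Since $\Delta\le\Delta_t$, it is $\lesssim t^{-4}$. Replacing the
intensity $\phi(Y)$ by $\phi(Y')$ therefore changes the distribution of the
data by at most
$$\int_0^t\E|\phi(Y_s)-\phi(Y_s')|\,\dd s\lesssim1/t$$
in total variation.

The covariances between $Y'$ and $\xi$ are determined by $qG_\theta/p_\theta$,
which does not depend on $\theta$. The spectral density of $Y'$ is
$\gamma^2\Psi^2p_\theta$. Flipping $\theta_j$ changes it by
$\pm\eta\gamma^2\Delta^2\omega^2\Psi^2\Psi_j$, whose $L_1$- and $L_2$-norms are
$\lesssim\gamma^2(n\Delta)^2\le\gamma_0t^{-1/2}$. By Lemma \ref{lem:tv},
neighboring models are within $C(\gamma_0+1/t)\le\frac12$ in total variation.
By (\ref{eq:sep}), Assouad's lemma applies with
$\alpha\asymp\gamma^2(n\Delta)^4$. The risk is thus
\begin{equation}\label{eq:lower}
\gtrsim n\gamma^2(n\Delta)^4\asymp
\min\{\Delta^4n^{4-2m},\ \Delta^2n^3t^{-1/2}\}.
\end{equation}

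\emph{Choice of $n$.} For each $x\in[1,1/\Delta]$ there is an admissible
$n\asymp x$. If $m=1$ take $x=1/\Delta$. Then (\ref{eq:lower}) is of order
$\Delta^2$, because $\Delta^3\le t^{-1/2}$. If $m\ge2$ and
$t^{-1/4}\le\Delta\le\Delta_t$ take $x=(\Delta^2\sqrt t)^{1/(2m-1)}$, which
lies in $[1,1/\Delta]$. Then both entries in (\ref{eq:lower}) are of order
$a(t,\Delta)$. If $m\ge2$ and $\Delta<t^{-1/4}$, then $a(t,\Delta)\le1/t$ and
the bound for continuous observation suffices.

Finally, if $\Delta>\Delta_t$ choose an integer $j$ with
$\Delta/j\in[\Delta_t/2,\Delta_t]$. The data for the mesh $\Delta$ are a
function of the data for the mesh $\Delta/j$. So the risk is
$\gtrsim a(t,\Delta/j)\asymp t^{-m/(2m+1)}$. Since
$\mathcal G_0\subseteq\mathcal G$, this bound holds for $\mathcal G$ as well.
\end{proof}

\end{document}
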